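# Gaussian-type Generalization Bounds: Small-deviation Case and the Probability of a Faster Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how likely it is that an i.i.d. sample generalizes at a rate faster than $N^{-1/2}$. We consider function classes whose absolutely convex hull has uniform entropy number $O(\varepsilon^{-\gamma})$ with $1<\gamma<2$, which includes every VC class. For every distribution, we show that the log-probability of a generalization gap at most $\xi$ equals its Gaussian counterpart up to an explicit error. When the Gaussian term has the largest order that the entropy allows, the two are asymptotically equal throughout $N^{-1/\gamma}\ll\xi\ll N^{-1/2}$. This range is optimal, because at a small multiple of $N^{-1/\gamma}$ the probability can be zero. Finally, we apply the result to half-spaces, Sobolev balls and the multivariate Kolmogorov–Smirnov statistic.

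## 1 Introduction

Generalization bounds control the gap
$$D_N:=\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|$$
between the expected and the empirical risk. Its upper tail is well understood. Its lower tail has mainly been studied at two extremes.

At the scale $N^{-1/2}$, the gap is described by a Gaussian process. The small-ball probabilities of such processes were related to entropy by Kuelbs and Li [1993] and Li and Linde [1999], and were characterized up to constants by Mourtada [2026]. At this scale, Doerr [2014] bounded the lower tail of $D_N$ for boxes, and Mogul'skii [1979] obtained Chung-type laws of the iterated logarithm in Banach spaces.

At the other extreme, discrepancy theory finds the smallest possible value of $D_N$. For half-spaces and the uniform distribution on $[0,1]^d$, it has order $N^{-1/2-1/(2d)}$ [Alexander, 1990, Matoušek, 1995].

For one-dimensional random walks, Mogul'skii [1974] proved that the Gaussian asymptotics persists between the two extremes. His proof rests on the Markov property. We know of no corresponding theorem for function classes.

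### 1.1 Motivation

Zhang [2013] rewrote a Bennett-type bound in the form $D_N=O(N^{-1/\gamma})$ with $\gamma<2$, and read it as a faster rate of convergence. In that bound, both the exponent and the confidence depend on the deviation. At a fixed confidence no such rate is possible, as the central limit theorem shows for any single function of positive variance.

However, some samples do achieve the faster rate. This suggests two questions.

**(Q1)** With what probability does a faster rate occur?

**(Q2)** Bennett's inequality reflects the Poisson behavior of rare values. At what rate does such non-Gaussian behavior begin to affect this probability?

### 1.2 Overview of Main Results

Let $G$ be the limiting Gaussian process, and let $\gamma$ be the entropy exponent of the hull of $\mathcal F$. Theorem 4.1 is a distribution-free, non-asymptotic comparison between $D_N$ and $G$. Under a nondegeneracy condition, it gives
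$$\ln\Pr\{D_N\le\xi\}\sim\ln\Pr\Big\{\sup_{f\in\mathcal F}|G(f)|\le\xi\sqrt N\Big\}\qquad(N^{-1/\gamma}\ll\xi\ll N^{-1/2}).\tag{1}$$
This answers (Q1), including the leading constant in the exponent. It also answers (Q2): non-Gaussian behavior has no leading-order effect until $\xi$ reaches the order $N^{-1/\gamma}$. For example, for half-planes in the unit square, the rate $N^{-2/3}$ occurs with probability $\exp\{-\Theta(N^{2/3})\}$.

Strong approximation does not give this range. A coupling as accurate as that of Komlós et al. [1975] has error of order $(k+\ln N)/\sqrt N$ outside an event of probability $e^{-k}$. It therefore transfers a small-ball probability $e^{-k}$ only if $k\ll\sqrt N$. Relation (1) covers all $1\ll k\ll N$.

### 1.3 Organization of the Paper

Section 2 fixes the notation and recalls the results that we use. Section 3 presents four small-deviation inequalities. Section 4 states and proves the main bound, and Section 5 derives its asymptotic consequences. Section 6 concludes. The appendices prove the results of Sections 3 and 5.

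## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal F$ be a countable class of measurable functions on a space $\mathcal Z$ with distribution $P$. In the examples, we pass to a countable subclass with the same suprema. For a signed measure $x$, write $x(f)=\int f\,dx$ and $\|x\|=\sup_{f\in\mathcal F}|x(f)|$. For a sample $\mathbf Z=(z_1,\dots,z_N)$, define
$$S(\mathbf Z):=N^{-1/2}\sum_{i=1}^N(\delta_{z_i}-P).$$
We write $S$ for $S(\mathbf Z)$ with $\mathbf Z\sim P^N$, so that $\|S\|=\sqrt N D_N$. Let $G$ be the centered Gaussian process with the covariance of $S$, and set
$$\varphi_N(r):=-\ln\Pr\{\|S\|\le r\},\qquad\varphi(r):=-\ln\Pr\{\|G\|\le r\}.$$

### 2.2 Uniform Entropy Number

Let $\mathcal H$ be the convex hull of $\mathcal F\cup(-\mathcal F)$. It defines the same seminorm as $\mathcal F$. The uniform entropy number (UEN) $\ln\mathcal N_2(\mathcal H,\varepsilon,n)$ is the largest log-covering number of $\mathcal H$ at radius $\varepsilon$ in the $L_2$ norm of an $n$-point empirical measure. We assume that, for some $L>0$ and $1<\gamma<2$,
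$$\ln\mathcal N_2(\mathcal H,\varepsilon,n)\le(L/\varepsilon)^\gamma\qquad\text{for all }\varepsilon>0,\ n\ge1.\tag{2}$$
Taking $n=1$ and $\varepsilon=2L$ shows that $|f|\le2L$. Put
$$\beta:=\frac1\gamma-\frac12\in\Big(0,\frac12\Big),\qquad\alpha:=\frac1\beta>2.$$

Suppose that a uniformly bounded class $\mathcal F$ has uniform covering numbers $O(\varepsilon^{-v})$ with $v>2$. Then (2) holds with $\alpha=v$ [van der Vaart and Wellner, 1996, Theorem 2.6.9]. By the packing lemma [Haussler, 1995, Matoušek, 1995], a class of sets with growth function $O(n^d)$, $d>1$, therefore satisfies (2) with $\alpha=2d$.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\gamma$.

### 2.3 Classical Results

We use the following geometric facts, in which $B_2$ is the Euclidean unit ball.

- **Duality of entropy** [Artstein et al., 2004]. There is an absolute constant $C$ such that $\ln\mathcal N(B_2,CU^\circ)\le C\ln\mathcal N(U,B_2)$ for every symmetric convex body $U$. Here $\mathcal N(A,B)$ is the number of translates of $B$ needed to cover $A$.
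- **Convex concentration** [Talagrand, 1995]. If $\sigma$ is uniform on $\{\pm1\}^n$ and $U$ is closed and convex, then $\Pr\{\sigma\in U\}\Pr\{\sigma\notin U+tB_2\}\le e^{-t^2/16}$.
- **Gaussian balls.** Anderson's inequality states that $\Pr\{\|G-x\|\le r\}\le e^{-\varphi(r)}$ for every $x$. Log-concavity of Gaussian measures implies that $\varphi$ is convex.

We write $\mathrm{KL}(\mu)$ for the relative entropy with respect to the appropriate power of $P$, and $I$ for mutual information. Besides the chain rule, data processing and Pinsker's inequality, we use
$$\mathrm E_\mu g\le\mathrm{KL}(\mu\|\nu)+\ln\mathrm E_\nu e^g,\quad\text{with equality if }d\mu\propto e^g\,d\nu,\tag{3}$$
$$\mu(E)\ln(1/\nu(E))\le\mathrm{KL}(\mu\|\nu)+\ln2,\tag{4}$$
$$\mathrm E\,\mathrm{KL}(\mathrm{law}(X\mid Y)\|\nu)=\mathrm{KL}(\mathrm{law}(X)\|\nu)+I(X;Y).\tag{5}$$

## 3 Small-deviation Inequalities

In this section, $\mathcal F$ and $\mathcal Z$ are finite, $P$ has full support, and (2) holds with $L=1$. Both $S$ and $G$ then lie in the finite-dimensional space $\mathcal M$ of signed measures of total mass zero.

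The first inequality counts balanced signs. Its proof combines a covering argument in the spirit of Kuelbs and Li [1993] with the partial coloring method of Beck [1981].

**Theorem 3.1** *For any points $z_i,z_i'$ $(i\le n)$, uniform signs $\sigma$ and $h>0$,*
$$\Pr\Big\{\Big\|\sum_{i\le n}\sigma_i(\delta_{z_i}-\delta_{z_i'})\Big\|\le C\sqrt{n+h}\,h^{-\beta}\Big\}\ge e^{-h}.$$

The halving method of discrepancy theory turns this into a sampling procedure. It will be important that the procedure preserves marginals.

**Theorem 3.2** *Let $w$ be a distribution on a finite set $J$, and let $z_i^0,z_i^j\in\mathcal Z$ for $i\le N$, $j\in J$. Put $n=\sum_iw\{j:z_i^j\ne z_i^0\}$. For every $h>0$ there are random labels $j_1,\dots,j_N$, each of law $w$ and with joint law at most $e^hw^N$, such that*
$$\mathrm E\Big\|\sum_{i\le N}\Big(\delta_{z_i^{j_i}}-\sum_jw_j\delta_{z_i^j}\Big)\Big\|\le C\sqrt{n+h}\,h^{-\beta}.$$

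Take $J=\mathcal Z$, $w=P$ and $z_i^j=j$. Markov's inequality gives $\varphi_N(Ch^{-\beta})\le h+\ln2$ for $h\le N$. Letting $N\to\infty$, we obtain
$$\varphi(r)\le Cr^{-\alpha}\qquad(0<r\le1).\tag{6}$$

The next inequality concerns balls with a random center, which Dereich and Lifshits [2005] studied for Gaussian measures.

**Theorem 3.3** *There is a constant $C_0=C_0(\gamma)$ with the following property. Let $1\le m\le N$, let $X$ be $S$ or $G$, and put $p_X(x)=\Pr\{\|X-x\|\le C_0m^{-\beta}\}$. Then*
$$\mathrm E[1/p_X(X)]\le e^m.$$

The last inequality says that the discrete law of $S$ is approximately log-concave. It uses the sequential coupling of Marton [1986]. Related convexity properties of entropy on discrete spaces were proved by Ollivier and Villani [2012] and Gozlan et al. [2014]. Here we also control the empirical process of the interpolant.

**Theorem 3.4** *Let $\mu_j$ be finitely many laws on $\mathcal Z^N$, with probability weights $w_j$ such that $\sum_jw_j\mathrm{KL}(\mu_j)\le K$. For $0<h\le\sqrt{KN}$, there are jointly distributed samples $\mathbf Z^j\sim\mu_j$ and $\mathbf Y$ such that*
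$$\mathrm{KL}(\mathrm{law}(\mathbf Y))\le K+h,\qquad\mathrm E\Big\|S(\mathbf Y)-\sum_jw_jS(\mathbf Z^j)\Big\|\le C(K/N)^{1/4}h^{-\beta}.$$

## 4 Gaussian-type Generalization Bounds

### 4.1 UEN-based Bound in the Small-deviation Case

**Theorem 4.1** *Assume (2). There is $C=C(\gamma)$ such that, for every $P$, every $N$ and every $\xi$ with $CLN^{-1/\gamma}<\xi<LN^{-1/2}$,*
$$\Big|\ln\Pr\{D_N\le\xi\}+\varphi(\xi\sqrt N)\Big|\le6+C\Big(\frac L{\xi\sqrt N}\Big)^{\alpha}\Big(\frac{LN^{-1/\gamma}}\xi\Big)^{1/40}.\tag{7}$$

By (6), the factor $(L/(\xi\sqrt N))^\alpha$ is the largest possible order of the Gaussian term. The last factor tends to zero as soon as $\xi\gg N^{-1/\gamma}$.

The proof first compares $S$ and $G$ up to a random shift, and then removes the shift. For $G$, Anderson's inequality removes it. For $S$, we arrange that the shift has a small mean and apply Theorem 3.4.

**Reduction to the finite case.** By scaling, let $L=1$. Both probabilities are decreasing limits along finite subclasses, so we may assume that $\mathcal F$ is finite. Partition $\mathcal Z$ into finitely many cells on which every $f$ oscillates by at most $1/l$, and replace each point by a representative of its cell. This preserves (2) and changes $D_N$ by at most $2/l$. The Gaussian vectors converge in law as $l\to\infty$. Since $\varphi$ is continuous, (7) follows from its finite version at values on either side of $\xi$. We may thus work in the setting of Section 3.

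**Parameters.** Put $r=\xi\sqrt N$, $k=r^{-\alpha}>1$ and $R=(\xi N^{1/\gamma})^{1/20}$. Then $N=kR^{20\alpha}$, and we may assume that $R$ exceeds any given constant. Set
$$\lambda=Rk/r,\qquad b=R\sqrt k,\qquad m=kR^{2\alpha},\qquad\kappa=R^{2\alpha+1},\qquad\eta=\kappa b/\sqrt N=R^{2-8\alpha}.$$
Since $\alpha>2$, we have $1\le m\le N$, $\eta\le1/8$ and
$$\max\Big\{\lambda m^{-\beta},\ \frac m\kappa,\ N\eta^3,\ \frac{N\eta^2}\kappa\Big(\frac kN\Big)^{1/4}\Big\}\le\frac kR.\tag{8}$$

### 4.2 A Convex Penalty

Fix a closed convex set $\mathcal K\subset\mathcal M$ containing $0$. Define
$$V(x):=\inf\Big\{\lambda\|x-y-a(Q-Q')\|+ab\big(1+\mathrm{KL}(Q)+\mathrm{KL}(Q')\big)\Big\},\tag{9}$$
where $y\in\mathcal K$, $a\ge0$, and $Q,Q'$ range over distributions on $\mathcal Z$.

The second term is convex and positively homogeneous in $(aQ,aQ')$. Hence $V$ is convex and nonnegative, vanishes on $\mathcal K$, and is $\lambda$-Lipschitz for $\|\cdot\|$. It also satisfies
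$$V(x\pm(Q-P))\le V(x)+b(1+\mathrm{KL}(Q)).$$
Let $u_x$ be a measurably chosen subgradient at $x$, represented by a function on $\mathcal Z$ with $P(u_x)=0$. These properties and (3) give
$$|x'(u_x)|\le\lambda\|x'\|\quad(x'\in\mathcal M),\qquad P(e^{|u_x|/b})\le2e.\tag{10}$$

For a distribution $\omega$ on $\mathcal M$, define the soft maximum
$$W_\omega(x):=\frac1\kappa\ln\int\exp\big\{\kappa[V(x')+(x-x')(u_{x'})]\big\}\,\omega(dx').$$
The bracket is at most $V(x)$ and at least $V(x)-2\lambda\|x-x'\|$. By (8),
$$W_\omega(x)\le V(x)\le W_\omega(x)+\frac{Ck}R-\frac1\kappa\ln\omega\{x':\|x-x'\|\le C_0m^{-\beta}\}.\tag{11}$$

We first compare the quantities $\Lambda_X:=-\ln\mathrm Ee^{-V(X)}$. Applying Lindeberg's method to a soft maximum follows Chatterjee [2005]. The use of gradients of low complexity is in the spirit of Chatterjee and Dembo [2016].

**Lemma 4.2** *Let $(X,Y)$ be $(S,G)$ or $(G,S)$. If $\Lambda_X=O(k)$, then $\Lambda_Y\le\Lambda_X+O(k/R)$.*

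**Proof.** Let $W=W_\omega$, where $\omega$ is the law of $Y$. Fix $x$, and let $\zeta$ be either $(\delta_z-P)/\sqrt N$ with $z\sim P$, or $G/\sqrt N$. Then
$$g(s):=e^{W(x)-W(x+s\zeta)}=\langle e^{sU}\rangle^{-1/\kappa},\qquad U=\kappa\,\zeta(u_{x'}),$$
where $\langle\cdot\rangle$ averages over $x'$ with a distribution that does not depend on $\zeta$.

Differentiate three times, and apply the inequalities of Hölder and Jensen and the association inequality. For $0\le s\le1$, this gives
$$|g'''(s)|\le C\frac{\langle|U|^3e^{sU}\rangle}{\langle e^{sU}\rangle^{1+1/\kappa}}\le C\langle|U|^3e^{|U|}\rangle\langle e^{2|U|}\rangle\le C\langle|U|^3e^{3|U|}\rangle.$$
For fixed $x'$, the variable $U/\eta$ is either $u_{x'}(z)/b$ or a centered Gaussian with the same variance. By (10), the right side therefore has expectation $O(\eta^3)$.

The expectations of $g(0)$, $g'(0)$ and $g''(0)$ agree for the two choices of $\zeta$. Moreover, $\mathrm Eg(1)\ge(\mathrm E\langle e^U\rangle)^{-1/\kappa}\ge1/C$. Thus the two values of $\mathrm Ee^{-W(x+\zeta)}$ have ratio $e^{O(\eta^3)}$, uniformly in $x$.

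Replace the $N$ independent summands one at a time, and use (8) and (11):
$$\mathrm Ee^{-V(X)}\le\mathrm Ee^{-W(X)}\le e^{Ck/R}\,\mathrm Ee^{-W(Y)}\le e^{Ck/R}\,\mathrm E\big[e^{-V(Y)}p_Y(Y)^{-1/\kappa}\big].$$
By Hölder's inequality, $V\ge0$ and Theorem 3.3, the last expectation is at most $e^{m/\kappa}(\mathrm Ee^{-V(Y)})^{1-1/\kappa}$. Hence $(1-1/\kappa)\Lambda_Y\le\Lambda_X+Ck/R$. ∎

Next, we show that the penalty pays for the information needed to describe the shift.

**Lemma 4.3** *Let $X$ be a random element of $\mathcal M$ with $\mathrm EV(X)=O(k)$. From $X$ and independent randomness, one can construct a discrete $\tau\in\mathcal M$ and $y\in\mathcal K$ such that*
$$I(X;\tau)\le\mathrm EV(X)+4,\qquad\mathrm E\|X-\tau-y\|=O(r/R).$$
*If $X$ takes finitely many values, so do $\tau$ and $y$.*

**Proof.** Given $X$, choose $(y,a,Q,Q')$ from a fixed countable dense family so that (9) is attained to within $1$. Let $\Theta$ be the second term in (9). Put
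$$n=\lfloor ab/3\rfloor+1,\qquad\theta=ab/(3n)\le1.$$
Apply Theorem 3.2 with sample size $n$ and $h=n$ to draw two conditionally independent tuples $(v_i)$ and $(v_i')$. Their marginals are $\theta Q+(1-\theta)P$ and $\theta Q'+(1-\theta)P$, respectively. Set $\tau=(3/b)\sum_i(\delta_{v_i}-\delta_{v_i'})$.

Since $n\le1+\Theta$, we have
$$\mathrm E\|\tau-a(Q-Q')\|\le Cb^{-1}\mathrm En^{1/2-\beta}=O(k^{1/2-\beta}/b)=O(r/R).$$
Also, $\mathrm E\|X-y-a(Q-Q')\|\le(\mathrm EV(X)+1)/\lambda=O(r/R)$. This proves the second claim.

Because its marginals are exact, the first tuple has conditional relative entropy at most $n+n\theta\,\mathrm{KL}(Q)$ with respect to $P^n$. The same holds for the second tuple with $Q'$. Consider the fixed law that chooses $n\ge1$ with probability $2^{-n}$ and then draws $2n$ points from $P$. Relative to it, the conditional law of $(n,v,v')$ has relative entropy at most
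$$3n+\tfrac13ab\big(\mathrm{KL}(Q)+\mathrm{KL}(Q')\big)\le3+\Theta.$$
Now (5) gives $I(X;\tau)\le3+\mathrm E\Theta\le4+\mathrm EV(X)$. ∎

The third lemma restores the marginals of a tilted sample.

**Lemma 4.4** *Let $\mathbf Z$ have an exchangeable law $\mu$ with $\mathrm{KL}(\mu)=O(k)$. There are a sample $\mathbf Z'\sim\mu'$ and a nonrandom $x_0\in\mathcal M$ such that*
$$\mathrm ES(\mathbf Z')=0,\qquad\mathrm{KL}(\mu')\le\mathrm{KL}(\mu),\qquad\mathrm EV(S(\mathbf Z')-x_0)\le\mathrm EV(S(\mathbf Z))+O(k/R).$$

**Proof.** Let $Q$ be the common marginal of $\mu$. Then $\mathrm{KL}(\mu)=\mathrm{KL}(\mu\|Q^N)+N\,\mathrm{KL}(Q)$. The total variation distance $v$ between $Q$ and $P$ is therefore $O(\sqrt{k/N})$. We may assume that $v>0$.

Let the kernel $T$ move a point $z$ with probability $(1-P(z)/Q(z))_+$ to a new point drawn from $(P-Q)_+/v$. Then $QT=P$. Apply $T$ independently to the coordinates of $\mathbf Z$ to obtain $\mathbf Z'$. The first claim follows at once. Data processing gives $\mathrm{KL}(\mu')\le\mathrm{KL}(\mu\|Q^N)$, which proves the second.

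Let $\pi$ be the law of $(z,z')$ when $z\sim P$ and $z'\sim T(z,\cdot)$. Under $\pi$, a move has probability at most $v$. Restricted to this event, both marginals of $\pi$ are dominated by $P$. For any subgradient $u$, put $U=\kappa(u(z')-u(z))/\sqrt N$. By (10) and the Cauchy–Schwarz inequality,
$$\ln\mathrm E_\pi e^{U-\mathrm E_\pi U}\le\mathrm E_\pi U^2e^{|U|}\le C\eta^2\sqrt v.\tag{12}$$

Let $x_0$ be the mean of $S(\mathbf Z')-S(\mathbf Z)$ under $\pi^N$, and let $\omega$ be the law of $S-x_0$ under $P^N$. The subgradient inequality gives
$$W_\omega(S(\mathbf Z')-x_0)\le V(S(\mathbf Z))+\frac1\kappa\ln\int e^{\kappa(S(\mathbf Z')-S(\mathbf Z)-x_0)(u_{x'})}\,\omega(dx').$$
The actual law of $(\mathbf Z,\mathbf Z')$ has relative entropy $\mathrm{KL}(\mu)$ with respect to $\pi^N$. By (3) and (12), the logarithm has expectation at most $\mathrm{KL}(\mu)+CN\eta^2\sqrt v$.

By (3) and Theorem 3.3, we also have $\mathrm E[-\ln p_S(S(\mathbf Z'))]\le\mathrm{KL}(\mu')+m$. Substituting both estimates into (11) and using (8) proves the third claim. ∎

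### 4.3 Proof of Theorem 4.1

Put $\delta=R^{-1/2}\le1/4$. We must show that $|\varphi_N(r)-\varphi(r)|\le6+C\delta k$. Since $\varphi$ is convex and nonincreasing, (6) gives
$$\varphi((1-\delta)r)-\varphi((1+\delta)r)\le8\delta\,\varphi(r/2)\le C\delta k.\tag{13}$$

**Upper bound on the probability.** We may assume that $\varphi_N(r)\le\varphi(r)=O(k)$. Take $\mathcal K=\{x:\|x\|\le r\}$. Then $\Lambda_S\le\varphi_N(r)$, so Lemma 4.2 gives $\Lambda_G\le\varphi_N(r)+Ck/R$.

Let $X$ have density proportional to $e^{-V}$ with respect to the law of $G$. By (3),
$$\mathrm{KL}(\mathrm{law}(X)\|\mathrm{law}(G))+\mathrm EV(X)=\Lambda_G.$$
Construct $\tau$ by Lemma 4.3. By (5), the law of $(X,\tau)$ has relative entropy at most $\Lambda_G+4$ with respect to $\mathrm{law}(G)\otimes\mathrm{law}(\tau)$.

Under the first law, the event $\{\|X-\tau\|\le(1+\delta)r\}$ has probability at least $1-C\delta$, by Markov's inequality. Under the second, it has probability at most $e^{-\varphi((1+\delta)r)}$, by Anderson's inequality. Thus (4) gives
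$$(1-C\delta)\,\varphi((1+\delta)r)\le\varphi_N(r)+Ck/R+5.$$
With (6) and (13), this proves $\varphi(r)\le\varphi_N(r)+5+C\delta k$.

**Lower bound on the probability.** Put $r_1=(1-\delta)r$. For a sufficiently large constant $C_1$, set
$$K=\varphi(r_1)+C_1k/R+5,\qquad s=C_1r/R.$$
Call a finite family of probability weights $w_j$, laws $\mu_j$ on $\mathcal Z^N$ and shifts $t_j\in\mathcal M$ *admissible* if
$$\sum_jw_j\mathrm{KL}(\mu_j)\le K,\qquad\sum_jw_j\mathrm E_{\mu_j}\big(\|S(\mathbf Z)-t_j\|-r_1\big)_+\le s.$$
Mixtures of admissible families are admissible. Hence their mean shifts $\bar t=\sum_jw_jt_j$ form a convex set.

We claim that for each $f\in\mathcal H$, some admissible family has $\bar t(f)\le s$. Take
$$\mathcal K=\{x:\|x\|\le r_1,\ x(f)\ge0\}.$$
By symmetry, $\Lambda_G\le\varphi(r_1)+\ln2$. Let $\mu\propto e^{-V(S(\mathbf Z))}P^N$, which is exchangeable. By (3) and Lemma 4.2,
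$$\mathrm{KL}(\mu)+\mathrm E_\mu V(S(\mathbf Z))=\Lambda_S\le\varphi(r_1)+\ln2+Ck/R.$$
Apply Lemma 4.4 to $\mu$, and then apply Lemma 4.3 to $X=S(\mathbf Z')-x_0$. With $t=\tau+x_0$, we obtain
$$\mathrm{KL}(\mu')+I(\mathbf Z';t)\le K,\qquad\mathrm E\|S(\mathbf Z')-t-y\|\le s,\qquad y\in\mathcal K.$$
By (5), the conditional laws of $\mathbf Z'$ given $t$ form an admissible family. Since $\mathrm ES(\mathbf Z')=0$ and $y(f)\ge0$, we have $\mathrm Et(f)\le s$. This proves the claim.

The set $\mathcal H$ is compact and convex, so the minimax theorem gives
$$\inf_{\bar t}\|\bar t\|=\max_{f\in\mathcal H}\inf_{\bar t}\bar t(f)\le s.$$
Choose an admissible family with $\|\bar t\|\le2s$, and apply Theorem 3.4 with $h=k/R$. Since $K=O(k)$, the error in that theorem is $O(rR^{\beta-5\alpha})=O(r/R)$. The triangle inequality now gives
$$\mathrm E\big(\|S(\mathbf Y)\|-r_1\big)_+\le3s+O(r/R).$$
Therefore $\|S(\mathbf Y)\|\le r$ with probability at least $1-C\delta$. By (4),
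$$(1-C\delta)\,\varphi_N(r)\le K+k/R+\ln2.$$
With (6) and (13), this proves $\varphi_N(r)\le\varphi(r)+6+C\delta k$. ∎

### 4.4 Effect of the Parameter $\gamma$

**Remark 4.5** *For $1<\gamma\le4/3$, Theorem 4.1 holds with an absolute constant $C$ if $L$ is replaced by $L/(\gamma-1)^2$.*

Indeed, the proof above uses (2) only through Theorems 3.2–3.4, whose radii are homogeneous in $\mathcal F$. In this range $\beta\ge1/4$, so the sums in Appendix A degenerate only through $1/2-\beta=(\gamma-1)/\gamma$. They contribute a factor $O(1/(\gamma-1))$ in Theorem 3.1, and one more such factor in Theorem 3.3. Rescaling $\mathcal F$ absorbs both.

## 5 Asymptotical Convergence

The following is immediate from (7).

**Theorem 5.1** *Assume (2) and $\liminf_{r\to0}r^\alpha\varphi(r)>0$. If $\xi_N\sqrt N\to0$ and $\xi_NN^{1/\gamma}\to\infty$, then*
$$-\ln\Pr\{D_N\le\xi_N\}\sim\varphi(\xi_N\sqrt N).\tag{14}$$

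We apply our bounds to three classes.

**Theorem 5.2** *Suppose that $r_N:=\xi_N\sqrt N\to0$.*

*(a) Let $\mathcal F$ consist of the indicators of half-spaces, and let $P$ be uniform on $[0,1]^d$ with $d\ge2$. If $\xi_NN^{1/2+1/(2d)}\to\infty$, then (14) holds, and both sides have order $r_N^{-2d}$.*

*(b) Let $1<p<2$, let $P$ be uniform on $[0,1]$, and let*
$$\mathcal F=\Big\{\sum_{j\ge1}a_j\sqrt2\cos(\pi jz):\ \sum_jj^pa_j^2\le1\Big\}.$$
*If $\xi_NN^{p/2}\to\infty$, then*
$$-\ln\Pr\{D_N\le\xi_N\}\sim\frac{p-1}2\Big(\frac\pi{p\sin(\pi/p)}\Big)^{p/(p-1)}r_N^{-2/(p-1)}.$$

*(c) Let $\mathcal F$ consist of the indicators of lower orthants in $\mathbb R^d$, and let $P$ have at least one continuous marginal. If $N\xi_N\ge(\ln N)^{82(d+3)}$, then (14) holds. For the uniform distribution on $[0,1]^d$ with $d\ge2$, both sides have order $r_N^{-2}\ln^{2d-1}(1/r_N)$.*

The last assertion of (c) relies on the recent solution of the small ball problem for the Brownian sheet [Bilyk et al., 2026].

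**Remark 5.3** The range in Theorem 4.1 is optimal up to the constant $C$. In (a), every sample has $D_N\ge cN^{-1/2-1/(2d)}$ [Alexander, 1990]. In (b), where $\gamma=2/p$ takes every value in $(1,2)$, every $N$-point quadrature has error at least $cN^{-1/\gamma}$ [see Novak, 1988]. Below these thresholds the left side of (14) is infinite, while the right side is finite.

## 6 Conclusion

We have shown that a rate faster than $N^{-1/2}$ is a rare event whose probability is Gaussian to leading order in the exponent. Under the condition of Theorem 5.1, this holds down to the order $N^{-1/\gamma}$, where the event can become impossible. For orthants, it holds down to a power of $\ln N$ times $1/N$. We have not optimized that power or the exponent $1/40$ in (7). The leading constant at the critical scale $\xi\asymp N^{-1/\gamma}$ remains open.

## A Proofs of the Small-deviation Inequalities

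### A.1 Proof of Theorem 3.1

For $a\in\mathbb R^n$, write $\|a\|=\|\sum_ia_i(\delta_{z_i}-\delta_{z_i'})\|$, so that $\|a\|\le4\sqrt n\,|a|_2$. By (2), the set $\{(f(z_i)-f(z_i'))_i:f\in\mathcal H\}$ is covered by at most $\exp(\varepsilon^{-\gamma})$ Euclidean balls of radius $2\varepsilon\sqrt n$. Apply duality of entropy in its linear span. It follows that $B_2$ is covered by at most $e^h$ balls of $\|\cdot\|$-radius $C\sqrt n\,h^{-1/\gamma}$.

**Balls with arbitrary centers.** Let $s(h)$ be the least radius of a $\|\cdot\|$-ball that contains $\sigma$ with probability at least $e^{-h}$. Then $s(h)=0$ for $h\ge n$.

Let $h\ge2$, and take a ball $U$ attaining $s(2h)$. Convex concentration gives $\Pr\{\sigma\in U+7\sqrt hB_2\}\ge1/2$. Cover $7\sqrt hB_2$ by at most $e^{h/2}$ balls of radius $C\sqrt n\,h^{-\beta}$. Since $e^{-h/2}/2\ge e^{-h}$, we obtain $s(h)\le s(2h)+C\sqrt n\,h^{-\beta}$. Iterating gives
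$$s(h)\le C\sqrt n\,h^{-\beta}\qquad(h\ge2).\tag{15}$$

**Centered balls.** Let $\rho(n,h)$ be the least radius for which the centered ball has probability at least $e^{-h}$ for every system of at most $n$ pairs.

Suppose first that $h\le32$. Enlarge a ball attaining $s(2)$ by $C\sqrt{n\ln(64/h)}$. By convex concentration, its probability becomes at least $1-h/128\ge\max\{3/4,e^{-h}\}$. The enlarged ball meets its reflection, so it lies in the centered ball of twice its radius. Hence $\rho(n,h)\le C\sqrt n\,h^{-\beta}$.

For $h>32$, let $\chi=(\sigma-\sigma')/2$, where $\sigma'$ is an independent copy of $\sigma$. Then $\Pr\{\|\chi\|\le s(h/16)\}\ge e^{-h/8}$. By Hoeffding's inequality, outside an event of probability $e^{-h}$, the number of zeros of $\chi$ is at most
$$n/2+\sqrt{nh/2}\le5n/8+h.$$
Both properties hold with probability at least $e^{-h/4}$. Filling the zeros with fresh signs produces a uniform sign vector. By (15),
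$$\rho(n,h)\le C\sqrt n\,h^{-\beta}+\rho(5n/8+h,\,3h/4).$$

After $l$ iterations, the second argument is $(3/4)^lh$ and the first is at most $(3/4)^l(n+8h)$. Stop when the second is at most $32$. The total is at most
$$C\sqrt{n+h}\,h^{-\beta}\sum_{l\ge0}(3/4)^{l(1/2-\beta)},$$
and the series converges. ∎

### A.2 Proof of Theorem 3.2

For each $i$, start with $2^M$ independent labels of law $w$. In rounds $l=M,\dots,1$, pair the $2^l$ labels belonging to each $i$, and let a sign select one survivor from each pair.

Put $h_l=2^{-l/2}h/3$. Choose the signs of round $l$ uniformly, conditioned on the event of Theorem 3.1 with parameter $h_l$. This event is applied to the $n_l$ pairs whose two points differ.

Since $\sum_lh_l\le h$, the whole procedure has density at most $e^h$ relative to the procedure with fair signs. Under the latter, the final labels have law $w^N$. The conditioned signs are symmetric, so every surviving label still has law $w$. In particular, $\mathrm En_l\le2^ln$.

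Consider the sum over $i$ of the average of the surviving point masses. Round $l$ changes it by $2^{-l}$ times the signed sum of the pair differences. The total expected change is therefore at most
$$C\sum_{l\ge1}2^{-l}\sqrt{2^ln+h}\;2^{l\beta/2}h^{-\beta}\le C\sqrt{n+h}\,h^{-\beta}.$$
The expected initial distance from $\sum_{i,j}w_j\delta_{z_i^j}$ tends to zero as $M\to\infty$. Taking $M$ large completes the proof. ∎

### A.3 Proof of Theorem 3.3

First let $X=S$. By (3), it suffices to show that for every law $\mu$ of $\mathbf Z$,
$$\mathrm E_\mu[-\ln p_S(S(\mathbf Z))]\le\mathrm{KL}(\mu)+m.\tag{16}$$

Given $\mathbf Z$, we construct a chain $\mathbf I=(I_0\supset I_1\supset\cdots)$ with $I_0=\{1,\dots,N\}$. Pair the elements of $I_l$ in increasing order, leaving the last one out if their number is odd. Choose signs conditioned as in Theorem 3.1 with parameter $m_l=2^{-l/2}m/4$. Let $I_{l+1}$ consist of the selected elements, and put $J_l=I_l\setminus I_{l+1}$.

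The chain ends after at most $1+\log_2N$ steps. Almost surely,
$$\Big\|\sum_{i\in J_l}\delta_{z_i}-\sum_{i\in I_{l+1}}\delta_{z_i}\Big\|\le s_l:=2+C\sqrt{2^{-l}N+m_l}\;m_l^{-\beta}.\tag{17}$$
Since $m\le N$, we have $s_l\le2+C\sqrt N\,m^{-\beta}2^{-l(1/2-\beta)/2}$. Also, $1+\log_2N\le CN^{1/2-\beta}$. Hence $2\sum_ls_l\le C_0\sqrt N\,m^{-\beta}$ for a suitable $C_0$.

Given $\mathbf Z$, the chain has density at most $e^m$ with respect to the fixed law generated by fair signs. Thus $I(\mathbf Z;\mathbf I)\le m$.

Given $(\mathbf Z,\mathbf I)$, draw the blocks $\mathbf Y_{J_l}$ independently, each from the conditional law of $\mathbf Z_{J_l}$ given $(\mathbf I,\mathbf Z_{I_{l+1}})$. Inequality (17) remains true with $\mathbf Y_{J_l}$ in place of $\mathbf Z_{J_l}$. Therefore $\|S(\mathbf Y)-S(\mathbf Z)\|\le C_0m^{-\beta}$ almost surely, which implies
$$-\ln p_S(S(\mathbf Z))\le\mathrm{KL}(\mathrm{law}(\mathbf Y\mid\mathbf Z,\mathbf I)).$$
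Apply the chain rule to the blocks in reverse order. The right side then has expectation
$$\mathrm E\,\mathrm{KL}(\mathrm{law}(\mathbf Z\mid\mathbf I))=\mathrm{KL}(\mu)+I(\mathbf Z;\mathbf I).$$
This proves (16).

For $X=G$, fix $m$, let $N\to\infty$, and realize the convergence $S\to G$ almost surely. Since the balls are closed, $\limsup p_S(S)\le p_G(G)$. Fatou's lemma finishes the proof. ∎

### A.4 Proof of Theorem 3.4

We construct the samples one coordinate at a time. Let $q_i^j$ be the conditional law under $\mu_j$ of coordinate $i$, given $z_1^j,\dots,z_{i-1}^j$. Draw $z_i^0\sim P$ independently of the past. Then draw each $z_i^j\sim q_i^j$ from a maximal coupling with $z_i^0$.

By Pinsker's inequality and the chain rule, the number $n$ in Theorem 3.2 satisfies $\mathrm En\le\sqrt{KN/2}$. Given all these points, choose labels by Theorem 3.2 and set $y_i=z_i^{j_i}$. This gives the asserted bound on the norm.

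It remains to bound the relative entropy. Put
$$\ell=\sum_i\ln\frac{q_i^{j_i}(y_i)}{P(y_i)}.$$
Given the points, each label has law $w$. Therefore $\mathrm E\ell=\sum_jw_j\mathrm{KL}(\mu_j)\le K$.

Let $\mathrm E_0$ refer to the experiment in which the labels are i.i.d. and independent of the points. Fix any $g:\mathcal Z^N\to\mathbb R$. Conditioning on the labels and integrating out coordinates $N,N-1,\dots,1$ gives
$$\mathrm E_0e^{g(\mathbf Y)-\ell}\le\mathrm E_{P^N}e^g.$$
The actual experiment has density at most $e^h$ with respect to this one. By (3),
$$\mathrm Eg(\mathbf Y)-\ln\mathrm E_{P^N}e^g\le K+h.$$
The supremum of the left side over $g$ is $\mathrm{KL}(\mathrm{law}(\mathbf Y))$. ∎

## B Proof of Theorem 5.2

Constants in this appendix may depend on $d$ or $p$.

**(a)** Half-spaces have growth function $O(n^d)$, so (2) holds with $\alpha=2d$. By (6) and Theorem 5.1, it remains to show that $\varphi(r)\ge cr^{-2d}$ for small $r$.

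Write $e_\omega(z)=e^{2\pi i\langle\omega,z\rangle}$. For a unit vector $\theta$, the function $t\mapsto G(\mathbf 1\{\langle\theta,\cdot\rangle\le t\})$ vanishes for $|t|>\sqrt d$. Its Fourier transform at $s$ has modulus $|G(e_{s\theta})|/(2\pi|s|)$. Plancherel's identity and polar coordinates give, for each integer $M\ge1$,
$$\|G\|^2\ge c\int_{\mathbb R^d}\frac{|G(e_\omega)|^2}{|\omega|^{d+1}}\,d\omega\ge cM^{-d-1}\int_{[0,1)^d}T_a\,da,$$
where $T_a=\sum_{j\in\{0,\dots,M-1\}^d}|G(e_{j+a})|^2$.

For fixed $a$, the functions $e_{j+a}$ are orthonormal. By Bessel's inequality, $T_a$ is a Gaussian quadratic form with eigenvalues in $[0,1]$ and trace at least $M^d-1$. Thus $\mathrm Ee^{-T_a}\le e^{-(M^d-1)/2}$. The inequalities of Jensen and Markov now give
$$\varphi(r)\ge(M^d-1)/2-Cr^2M^{d+1}.$$
Take $M=\lfloor1/(4Cr^2)\rfloor$.

**(b)** The class is a Sobolev ball of smoothness $p/2>1/2$. Its entropy in the uniform norm is $O(\varepsilon^{-2/p})$ [Birman and Solomyak, 1967], so (2) holds with $\gamma=2/p$.

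Here $\|G\|^2=\sum_jj^{-p}g_j^2$ for independent standard Gaussians $g_j$. As $t\to\infty$,
$$-\ln\mathrm Ee^{-t\|G\|^2}=\frac12\sum_j\ln(1+2tj^{-p})\sim\frac{\pi(2t)^{1/p}}{2\sin(\pi/p)}.$$
De Bruijn's Tauberian theorem turns this into the stated, classical, asymptotics for $\varphi$. Theorem 5.1 then applies.

**(c)** Any $n\ge2$ points admit signs whose sum over every orthant is $O(\ln^dn)$ [Nikolov, 2017]. If $\mathcal H$ shatters these points at scale $\varepsilon$, then every choice of signs has a sum of magnitude at least $\varepsilon n/2$ over some orthant. Hence the fat-shattering dimension satisfies $\mathrm{fat}_\varepsilon(\mathcal H)\le C\varepsilon^{-1}\ln^d(e/\varepsilon)$.

For a class bounded by $1$, the UEN at radius $\varepsilon<1$ is at most $C\,\mathrm{fat}_{c\varepsilon}\ln(2/\varepsilon)$ [Mendelson and Vershynin, 2003]. Thus (2) holds with $\gamma=1+1/\ln N$ and $L=C(\ln N)^{d+1}$.

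For this choice, $\alpha=2+O(1/\ln N)$ and $N^{-1/\gamma}\le e/N$. By Remark 4.5, the error in (7) is at most
$$6+Cr_N^{-2}(\ln N)^{2(d+3)}\Big(\frac{(\ln N)^{d+3}}{N\xi_N}\Big)^{1/40}=o(r_N^{-2}).$$
The continuous marginal makes $\|G\|$ dominate the supremum of a Brownian bridge, so $\varphi(r)\ge cr^{-2}$ for small $r$. This proves (14).

For uniform $P$, the Brownian sheet is $G+gP$, where $g$ is an independent standard Gaussian. Let $\psi$ be its small-ball function. Anderson's inequality and independence give
$$\psi(2r)-\ln(C/r)\le\varphi(r)\le\psi(r)\qquad(0<r\le1).$$
Finally, $\psi(r)\asymp r^{-2}\ln^{2d-1}(1/r)$ as $r\to0$ [Bilyk et al., 2026, Theorem 1.1]. ∎
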